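# Monitoring Along the Least Path: A Short Proof of Static–Dynamic Equivalence Under Lattice Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker may observe an uncertain system a limited number of times and must decide when to stop it. Iancu, Trichakis and Yoon proved that fixing the observation times in advance gives the same worst-case reward as choosing them adaptively. Their setting has an increasing reward and dynamically consistent lattice uncertainty sets, in which a least next state is always available. We give a short proof of their theorem. Taking the least state at every step produces a minimal path, and a minimal element of a lattice is its least element. The best reward along such a path then bounds both values from above and from below. The proof needs no monotonicity of value functions and no interchange of minima and maxima. It also does not use the original assumption that the uncertainty sets increase with past observations.

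*Key words:* robust optimization, monitoring, optimal stopping, lattices

## 1. Introduction

Suppose that a decision maker (DM) can inspect an evolving system $n$ times before a deadline. After any inspection he may stop and collect a reward that depends on the time and the state. Nature selects the states adversarially, subject to constraints that link each observation to the earlier ones. Does the DM lose anything by announcing all his inspection times at the outset?

For instance, a physician timing a re-transplantation can book every examination in advance, or book each one after seeing the previous result. The first option requires optimizing over $n$ numbers, and the second over functions of the whole history. Iancu, Trichakis and Yoon (2021), henceforth ITY, showed in their Theorem 1 that the two options have the same worst-case value under the order assumptions recalled in §2.3.

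Their proof has three parts. A backward induction shows that three families of value functions increase with the observed states. This permits a maximization over a monitoring time to be exchanged with a minimization over a state. A second induction then carries the exchange through all stages.

This note offers the following.

- We prove the theorem without any of these parts. The value functions are only bounded, by fixing the choices of one player in the recursions that define them. The bounds agree because of one observation about lattices.
- We use only the lattice and dynamic consistency conditions on the uncertainty sets, together with the least elements that ITY also use. The proof gives equality of the static and dynamic continuation values for every prescribed first monitoring time.
- We recover ITY's extensions to costly monitoring and to controlled states by the same bounds. The second extension does use monotonicity of the uncertainty sets.

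### 1.1. Literature Review

The model and the theorem are due to ITY. Our numbering of their results, and our description of their proof, refer to their working-paper version. The path that we use is also theirs, as is the formula for the static value along it (their Proposition 2 and equation (8)). They obtain both from their lemma on value functions. We show directly that this path lies below every feasible path, which makes that lemma unnecessary. We know of no earlier proof of the theorem other than theirs.

The closest argument elsewhere comes from monotone control. Sadraddini and Belta (2017, Theorem 1) and Saoud and Arcak (2023, Proposition 10) show that open-loop controls match feedback controls in certain feasibility problems for monotone systems with a greatest disturbance. They record the controls used against that disturbance, and then compare trajectories through the monotone dynamics. Our bounds follow the same pattern, but the lattice property removes the need for monotone dynamics and for that comparison. Their comparison argument appears here only in §4.2.

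The device of fixing an adversary's answers, so that an adaptive method becomes nonadaptive, is much older. It is standard in information-based complexity (Traub et al. 1988). In robust optimization, Ben-Tal et al. (2004) establish optimality of static decisions under a different condition, constraint-wise uncertainty. None of the results cited here is used in our proofs.

### 1.2. Notation and Terminology

We write $x^{\{k\}}=[x_0,\dots,x_k]$ and $t^{\{k\}}=[t_0,\dots,t_k]$ for initial segments. Vectors and matrices are ordered componentwise, and "increasing" is meant weakly. An element of a set is *minimal* if no other element lies below it. It is *least* if it lies below every element, and then it is denoted by $\min$. The meet in a lattice is written $\wedge$.

## 2. Model

### 2.1. State Evolution and Uncertainty Set

Fix a horizon $T>0$, an integer $n\ge1$ and an initial state $x_0\in\mathbb R^d$. A *schedule* is a vector $t=[t_0,\dots,t_{n+1}]$ with $0=t_0\le t_1\le\dots\le t_{n+1}=T$. The state observed at $t_k$ is $x_k\in\mathbb R^d$. For a given vector-valued function $f$ and $0\le k\le r\le n$, the uncertainty set is

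$$
\mathcal U(t^{\{r\}},x^{\{k\}})=\big\{[x_{k+1},\dots,x_r,x_{n+1}]:\ f(t_p,t_q,x_p,x_q)\le0\ \text{ for all } p<q \text{ in }\{0,\dots,r,n+1\}\big\}.\tag{1}
$$

For a full schedule, $\mathcal U(t,\cdot)$ means $\mathcal U(t^{\{n\}},\cdot)$. We write $\mathcal U_j$ for the projection onto $x_j$. The set $\mathcal X(t)$ of *feasible paths* $[x_0,\dots,x_{n+1}]$ is $\mathcal U(t,x_0)$ with the fixed column $x_0$ placed in front.

### 2.2. Decision Problem

Stopping at $t_k$ earns $g(t_k,x_k)$, and the DM must stop by $t_{n+1}$. Under *static monitoring* he fixes the schedule at time $0$. Under *dynamic monitoring* he picks $t_{k+1}\in[t_k,T]$ after seeing $x_k$, except that $t_{n+1}=T$. In both cases the stopping decision may use all observations made so far, and the DM maximizes his worst-case reward.

### 2.3. Assumptions

The assumptions are those of ITY, after their change of signs that makes a coordinatewise monotone reward increasing.

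**Assumption 1.** *The reward $g$ is increasing in the state.*

**Assumption 2.** *The sets in (1) have the following properties.*

*(i) (Lattice) Each of them is a lattice.*

*(ii) (Monotonicity) They increase with $x^{\{k\}}$ in the strong set order.*

*(iii) (Dynamic Consistency) Their projections onto states among $x_{k+1},\dots,x_r$ do not change when further monitoring times are appended to $t^{\{r\}}$.*

Part (ii) is listed only for comparison. Part (iii) and the definition (1) give, for every schedule $t$ and $1\le k\le n+1$,

$$
\mathcal U_k(t^{\{k\}},x^{\{k-1\}})=\mathcal U_k(t,x^{\{k-1\}})=\{y_k:\ y\in\mathcal X(t),\ y^{\{k-1\}}=x^{\{k-1\}}\}.\tag{2}
$$

As ITY do in their Lemma 1, **we read part (i) as including that the set (2) has a least element at every history that can arise.** This is automatic for nonempty compact sublattices. Example 1 below shows that the theorem is false without this reading.

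## 3. Analysis

### 3.1. Dynamic Programming Formulations

The dynamic and static values are defined by $J_{n+1}=V_{n+1}=g(T,x_{n+1})$ and, for $0\le k\le n$,

$$
J_k(t^{\{k\}},x^{\{k\}})=\max\Big\{g(t_k,x_k),\ \sup_{t_{k+1}}\,\inf_{x_{k+1}}J_{k+1}(t^{\{k+1\}},x^{\{k+1\}})\Big\},\tag{3}
$$

$$
V_k(t,x^{\{k\}})=\max\Big\{g(t_k,x_k),\ \inf_{x_{k+1}}V_{k+1}(t,x^{\{k+1\}})\Big\}.\tag{4}
$$

The infimum is over $\mathcal U_{k+1}(t^{\{k+1\}},x^{\{k\}})$ in (3) and over $\mathcal U_{k+1}(t,x^{\{k\}})$ in (4). By (2), these are the same set. Denote the values of continuing at time $0$ by

$$
D(t_1)=\inf_{x_1}J_1(t^{\{1\}},x^{\{1\}}),\qquad S(t)=\inf_{x_1}V_1(t,x^{\{1\}}).
$$

The optimal values $J=J_0(t_0,x_0)$ and $V=\sup_tV_0(t,x_0)$ are then

$$
J=\max\Big\{g(0,x_0),\ \sup_sD(s)\Big\},\qquad V=\max\Big\{g(0,x_0),\ \sup_tS(t)\Big\}.\tag{5}
$$

The set of optimal first times under dynamic monitoring is $\tau^D=\arg\max_sD(s)$.

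An *optimal static schedule* $t^S$ is any maximizer of $S$. If $V>g(0,x_0)$, these are exactly the maximizers of $V_0$, which is ITY's definition. Otherwise it is optimal to stop at once, every schedule maximizes $V_0$, and $S$ breaks the tie. Some tie-breaking is needed for the statement about first times: the reward $g(t_k,x_k)=-t_k$ gives $V_0\equiv0$, whereas $\tau^D=\{0\}$.

### 3.2. Optimal Policy Under Dynamic Monitoring

**Theorem 1.** *Under Assumptions 1, 2(i) and 2(iii), we have $J=V$, and $t_1^S\in\tau^D$ for every optimal static schedule $t^S$.*

*Proof.* For a schedule $t$, let nature take the least state at every step:

$$
\underline x_0=x_0,\qquad \underline x_k=\min\,\mathcal U_k(t^{\{k\}},\underline x^{\{k-1\}}),\quad 1\le k\le n+1.
$$

The state $\underline x_k$ depends only on $t^{\{k\}}$, and the path $\underline x=\underline x(t)$ is feasible by (2). No other feasible path lies below $\underline x$: by (2), the first column in which it differed would undercut a least element. For any $x\in\mathcal X(t)$, the meet $x\wedge\underline x$ is feasible and lies below $\underline x$, so it equals $\underline x$. Hence

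$$
\underline x(t)\le x\qquad\text{for all }x\in\mathcal X(t).\tag{6}
$$

Let $w(t)=\max_{1\le k\le n+1}g(t_k,\underline x_k(t))$. We claim that

$$
w(t)\ \overset{(a)}{\le}\ S(t)\ \overset{(b)}{\le}\ D(t_1)\ \overset{(c)}{\le}\ \sup_{t':\,t'_1=t_1}w(t').\tag{7}
$$

(a) *Fix the stopping index $k\ge1$.* In (4), keep only the continuation term before stage $k$ and only the stopping term at stage $k$. This gives $S(t)\ge\inf_{x_1}\cdots\inf_{x_k}g(t_k,x_k)$, which is at least $g(t_k,\underline x_k)$ by (2), (6) and Assumption 1.

(b) *Fix the times.* Replacing each supremum in (3) by the choice that $t$ prescribes can only lower the value, and it turns (3) into (4).

(c) *Fix the states.* Replace each infimum over $x_k$, in $D$ and in (3), by the choice $\underline x_k$. This is allowed because $\underline x_k$ depends only on times already chosen, and it can only raise the value. Only maxima and suprema remain, and they give the supremum of $g(t_k,\underline x_k)$ over $k\ge1$ and $t_2,\dots,t_n$.

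Taking the supremum in (7) over schedules with $t_1=s$ yields

$$
D(s)=\sup_{t:\,t_1=s}S(t)=\sup_{t:\,t_1=s}w(t)\qquad\text{for every }s\in[0,T].\tag{8}
$$

Thus $\sup D=\sup S$, and $J=V$ by (5). Finally, $D(t_1^S)\ge S(t^S)=\sup D$, so $t_1^S\in\tau^D$. ∎

ITY's procedure of re-solving the static problem after each observation follows in the same way.

**Corollary 1.** *Under the assumptions of Theorem 1, let $(t^{\{k\}},x^{\{k\}})$, with $k<n$, be a history that can arise. Then $J_k(t^{\{k\}},x^{\{k\}})$ is the supremum of $V_k(t,x^{\{k\}})$ over schedules $t$ extending $t^{\{k\}}$. If one of these schedules maximizes the continuation term in (4), its entry $t_{k+1}$ attains the supremum in (3).*

*Proof.* The feasible paths beginning with $x^{\{k\}}$ form a lattice by Assumption 2(i). The proof of Theorem 1 therefore applies with stage $k$ in place of stage $0$. ∎

The least elements of §2.3 are needed by the theorem itself, whichever proof is used.

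**Example 1.** Let $d=1$, $n=2$, $T=1$ and $x_0=0$. Let $f$ impose $x_p\le x_q$ and $0<x_q\le1$. The three properties listed in Assumption 2 hold on feasible histories, but the range $(0,1]$ of $x_1$ has no least element. Let the reward at time $s$ and state $\xi$ be $1$ if $1-\xi\le s<1$, and $0$ otherwise. The adaptive choices $t_1=0$ and $t_2=1-x_1$ give $J=1$. Against any fixed schedule, a sufficiently small common value $x_1=x_2=x_3$ makes every reward zero, so $V=0$.

## 4. Extensions

### 4.1. Costly Monitoring

The proof of Theorem 1 uses only that the reward at stage $k$ is determined by $(t^{\{k\}},x^{\{k\}})$ and increases with the states. Under Assumptions 2(i) and 2(iii), it therefore holds for all such rewards. These include ITY's reward $g(t_k,x_k)-ck$, where $c$ is the cost of one observation.

### 4.2. More General Decision Process

In ITY's second extension the DM acts instead of stopping. At each stage $k=0,\dots,n+1$ he picks $y_k$ from a nonempty set $A(x_k)$, earns $r(t_k,x_k,y_k)$, and moves the state to $z_k=x_k-y_k$. With histories suppressed, the dynamic value $\tilde J=\tilde J_0$ is defined by

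$$
\tilde J_k=\sup_{y_k\in A(x_k)}\Big[r(t_k,x_k,y_k)+\sup_{t_{k+1}}\,\inf_{x_{k+1}}\tilde J_{k+1}\Big],
$$

where the continuation term is absent for $k=n+1$. The static value $\tilde V$ is defined in the same way, with the whole schedule chosen first.

**Assumption 3.** *The reward $r$ increases with the state, and $A(\xi)\subseteq A(\xi')$ whenever $\xi\le\xi'$. Nature's set of choices for $x_{k+1}$ is the same in both problems and is determined by $(t^{\{k+1\}},x^{\{k\}},z^{\{k\}})$. It has a least element, which increases with $(x^{\{k\}},z^{\{k\}})$.*

This is implied by ITY's Assumptions 3 and 4, with least elements understood as in §2.3. The next result thus contains their Theorem 5. Its proof replaces (6) by the trajectory comparison of Sadraddini and Belta (2017).

**Theorem 2.** *Under Assumption 3, $\tilde J=\tilde V$.*

*Proof.* For a plan $(t,y)$ of times and actions, let $\underline x$ be the path on which nature always takes the least state. Call the plan admissible if $y_k\in A(\underline x_k)$ for all $k$. Let $W$ be the supremum of $\sum_kr(t_k,\underline x_k,y_k)$ over admissible plans. Fixing the times as in (b), and the states as in (c), gives $\tilde V\le\tilde J\le W$.

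Now let the DM follow an admissible plan whatever he observes. Suppose that $x^{\{k\}}\ge\underline x^{\{k\}}$, as is true for $k=0$. Then $y_k\in A(\underline x_k)\subseteq A(x_k)$, so the planned action is available. Moreover $z^{\{k\}}\ge\underline x^{\{k\}}-y^{\{k\}}$, so $x_{k+1}\ge\underline x_{k+1}$ if $k\le n$. By induction the plan can be followed to the end, and it earns at least $\sum_kr(t_k,\underline x_k,y_k)$. Hence $W\le\tilde V$. ∎
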